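# Minimax Certificates for All Adaptive Voting Recipes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive test-time scaling decides from sampled answers when to stop and which answer to return. We determine how much labeled data it takes to certify all such rules at once, or to find the best one. Suppose a rule may draw $b$ traces, and calibration supplies $n$ labeled problems with $N\ge b$ traces each. For an unrestricted answer space, the minimax error of both tasks is of order $\min\{1,e^{\Theta(\Lambda)}/\sqrt n\}$, where

$$\Lambda=\min\Big\{b^{1/2},\ (b\log n)^{1/4},\ \Big(\frac{bN}{N-b}\Big)^{1/3}\Big\}.$$

The upper bound is an anytime-valid certificate for risk and cost that uses no prior. The lower bound holds for every procedure, even one with unlimited unlabeled data. Constant accuracy therefore takes $e^{\Theta(b^{1/3})}$ labels. As $\varepsilon\to0$, accuracy $\varepsilon$ takes $e^{\Theta(\sqrt b)}/\varepsilon^2$ labels when $N=b$, but only $e^{\Theta(b^{1/3})}/\varepsilon^2$ when $N=2b$. We prove the corresponding law for verifiers with any fixed number of grades. Under an average budget of $B$ traces, the minimax excess risk is of order $\min\{1,B/\log^3n\}$.

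## 1 Introduction

Self-consistency samples several reasoning traces and returns the most frequent answer [1]. Its adaptive versions stop once the vote looks settled, spend more on contested problems, or consult a verifier [2, 3, 4]. Each version is a *recipe*, and recipes are usually chosen by their performance on labeled problems.

Li and Long [5] showed how to certify the chosen recipe on the data that chose it. They declare a prior and charge each recipe its code length. They also prove that this charge is unavoidable when recipes have independent losses. Separately, they show that voting needs labels, because it amplifies wrong modes as readily as correct ones.

These findings leave the basic quantity undetermined. Recipes that vote on the same generator are strongly dependent, so the coding lower bound does not apply to them. Counting them is also expensive. Even the deterministic rules that read only the final counts of $b$ votes number $2^{\exp(\Omega(\sqrt b))}$. Under any prior, most of them have code length above $n$ until $n=\exp(\Omega(\sqrt b))$. We therefore ask: *how many labeled problems, and how many traces per problem, does it take to tune and certify adaptive voting as a whole?*

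We answer this for every $n$ and every $N\ge b$, up to constants in the exponent. The argument rests on one feature of repeated sampling: traces are independent given the problem. The law of the vote tally is then a mixture of smooth components, and it has far fewer effective degrees of freedom than there are tallies. How many of these matter depends on the precision sought and on how much trace noise calibration can average away.

**Contributions.**

1. *A prior-free certificate (Section 3.1).* One event covers the risk and cost of every voting recipe at every calibration size. The main tool is a decomposition of all tally laws into atoms with rapidly decaying norms.
2. *A matching lower bound (Section 3.2).* All three terms of $\Lambda$ are necessary. One construction gives all three, by planting polynomial bumps in the space of vote counts and lifting them to distributions over problems.
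3. *The price of learning an allocation (Section 4).* We find the minimax rate under an average-budget constraint. We also show that two-stage plurality rules already need $e^{\Omega(b^{1/3})}$ labels.

## 2 Setup: voting recipes, tallies, and calibration data

Fix a countably infinite set of answers and a number $s\ge1$ of verifier grades. Plain voting is $s=1$, and a pass/fail verifier gives $s=2$. A *problem* is a pair $(p,y)$, where $p$ is the law of the answer and grade of one trace and $y$ is the correct answer. Problems are drawn from an arbitrary unknown law $\mathcal D$. Traces are i.i.d. given the problem.

**Definition 1 (Voting recipe).** A *voting recipe* is a possibly randomized rule that draws traces one at a time. It sees their grades and which of their answers coincide. It stops when it chooses, and then returns an answer it has seen or abstains. Abstention counts as an error. The class $\mathcal A_b$ contains all recipes that draw at most $b$ traces. For $a\in\mathcal A_b$, let $L(a)$ be the error probability and $G(a)$ the expected number of traces divided by $b$.

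The class contains fixed-budget plurality, vote-lead stopping and two-stage water-filling [5], with ties broken at random. It also contains verifier-weighted votes, arbitrary learned aggregators of the same information, and all mixtures of these.

**Definition 2 (Tally).** The *count vector* of an answer, in $\mathbb N_0^s$, lists how often it was drawn with each grade. The *tally* of a set of traces consists of the count vector of $y$ and the multiset of nonzero count vectors of the other answers. Let $W$ be the law of the tally of $b$ traces on a random problem.

By exchangeability, given the tally, the pattern of coincidences, grades and correct answers is uniformly shuffled. Hence

$$L(a)=\sum_tW(t)\,\ell_a(t),\qquad G(a)=\sum_tW(t)\,c_a(t),\tag{1}$$

where $\ell_a$ and $c_a$ take values in $[0,1]$ and do not depend on $\mathcal D$.

**Definition 3 (Calibration data).** The data are i.i.d. rows. Each row holds the correct answer of a random problem and $N\ge b$ of its traces. The shared-trace protocol of [5] is the case $N=b$.

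Put $\gamma=s/(s+2)$ and $b^*=bN/(N-b)$, with $b^*=\infty$ when $N=b$. Define

$$\Lambda=\min\{\Lambda_1,\Lambda_2,\Lambda_3\},\qquad
\Lambda_1=b^{\frac s{s+1}},\quad \Lambda_2=(b\log n)^{\frac s{2s+2}},\quad \Lambda_3=(b^*)^{\frac s{s+2}}.$$

Unless stated otherwise, the positive constants $c,C,b_0,n_0$ depend only on $s$ and may change from line to line.

## 3 One certificate for all voting recipes

Given an estimate $\widetilde W_n$ of $W$, define $\widetilde L_n$ and $\widetilde G_n$ by substituting it into (1).

**Theorem 1 (Prior-free anytime-valid certificate).** *Let $N\ge b\ge1$. There are estimates $\widetilde W_n$, computed from the first $n$ rows, with the following property for every $\mathcal D$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n\ge2$ and all $a\in\mathcal A_b$,*

$$\max\big\{|\widetilde L_n(a)-L(a)|,\ |\widetilde G_n(a)-G(a)|\big\}\le\frac{e^{C\Lambda}+\sqrt{2\log(n(n+1)/\delta)}}{\sqrt n}.\tag{2}$$

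*At a single fixed $n$, the factor $n(n+1)$ can be dropped.*

A recipe may thus be invented after the data are seen, and calibration may stop at any time. The minimizer of $\widetilde L_n$ has excess risk at most twice the right side of (2).

### 3.1 Subset averaging, projection, and compressibility

Two estimators suffice. The first averages over subsets of traces. Let $W_i$ be the law of the tally of a uniformly random $b$-subset of the traces in row $i$. We call $W_i$ a *subset law*. The average $\widehat W_n=n^{-1}\sum_{i\le n}W_i$ comes with the observable radius

$$r_n=\frac1n\sum_t\Big(\sum_{i\le n}W_i(t)^2\Big)^{1/2}.\tag{3}$$

For this estimator, (2) holds with $r_n$ in place of $e^{C\Lambda}/\sqrt n$. That certificate has no unspecified constant, and it is tighter when the tallies are concentrated. It attains $\Lambda_1$ and $\Lambda_3$. The second estimator projects the empirical tally law onto the laws that some $\mathcal D$ can produce. It attains $\Lambda_2$.

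One structural fact controls both. For a family $\mathcal F$ of signed measures and $0<q\le1$, define its *atomic size*

$$\mathcal N_q(\mathcal F)=\inf\Big\{\sum_i\|h_i\|_1^q:\ \text{every }f\in\mathcal F\text{ equals }\sum_ic_ih_i\text{ with all }|c_i|\le1\Big\}.$$

**Proposition 2 (Tally laws are compressible).** *Let $b<N\le2b$, and let $\mathcal F$ be the family of all subset laws. For every $0<q\le1$,*

$$\log\mathcal N_q(\mathcal F)\le C\,(b^*/q)^\gamma .$$

Taking $q=1$ bounds $r_n$. Taking $q$ small shows that all tally laws lie within $1/n$ of one linear space of dimension $e^{C\Lambda_2}$.

### 3.2 Optimality: all three terms are necessary

**Theorem 3 (Lower bound for every procedure).** *Let $N\ge b\ge b_0$ and $n\ge2$. For every possibly randomized procedure that maps $n$ rows to a recipe $\hat a\in\mathcal A_b$, there is a law $\mathcal D$ under which, with probability at least $1/7$,*

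$$L(\hat a)-\min_{a\in\mathcal A_b}L(a)\ \ge\ c\min\Big\{1,\frac{e^{c\Lambda}}{\sqrt n}\Big\}.\tag{4}$$

*This remains true if the procedure is told the marginal law of $p$.*

The theorem also limits certificates. Suppose $L(a)\le U(a)\le L(a)+\varepsilon$ for all $a$, with probability above $6/7$ under every $\mathcal D$. Minimizing $U$ gives excess risk at most $\varepsilon$, so $\varepsilon$ is at least the right side of (4).

The proof explains the three exponents, most simply for $s=1$. Polynomials of degree $d$ in the vote counts can separate $e^{c\sqrt d}$ groups of tallies, and each group can hide an independent decision about the correct answer. Three things limit $d$:

- There are only $b$ votes, so $d\lesssim b$.
- Sampling damps a degree-$d$ signal by $e^{-\Theta(d^2/b)}$. It must remain above $n^{-1/2}$, so $d\lesssim\sqrt{b\log n}$.
- Extra calibration traces amplify the signal by $e^{\Theta(d^2/b^*)}$. This must not outweigh $e^{c\sqrt d}$, so $d\lesssim(b^*)^{2/3}$.

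### 3.3 Sample complexity

Let $n^\star$ be the least number of labeled problems with which some procedure has expected excess risk at most $\varepsilon$ over $\mathcal A_b$, for every $\mathcal D$.

**Corollary 4 (Label complexity).** *For $N\ge b\ge b_0$ and $0<\varepsilon\le c$,*

$$\log(\varepsilon^2n^\star)\asymp\min\Big\{b^{\frac s{s+1}},\ \ b^{\frac s{s+2}}+\big(b\log\tfrac1\varepsilon\big)^{\frac s{2s+2}},\ \ (b^*)^{\frac s{s+2}}\Big\}.$$

**Table 1.** Order of $\log(\varepsilon^2n^\star)$ for plain voting.

| precision | $N=b$ | $N\ge2b$ |
|---|---|---|
| $\log(1/\varepsilon)\le b^{1/3}$ | $b^{1/3}$ | $b^{1/3}$ |
| $b^{1/3}\le\log(1/\varepsilon)\le b$ | $(b\log(1/\varepsilon))^{1/4}$ | $b^{1/3}$ |
| $\log(1/\varepsilon)\ge b$ | $b^{1/2}$ | $b^{1/3}$ |

> **Takeaway.** In the worst case, $n$ labels support unrestricted tuning up to a budget of order $(\log n)^{1+2/s}$. This is $\log^3n$ for plain voting and $\log^2n$ with a pass/fail verifier. Extra calibration traces do not change this order, but they make high precision much cheaper.

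## 4 Why compute allocation needs many labels

The water-filling rule of [5] distributes an average budget using each problem's true vote margin. A deployable rule has to learn from labeled data what the votes say about the value of continuing.

Consider voting recipes with no cap. A procedure receives $n$ labeled problems, with as many traces as it wants, and returns a recipe $\hat a$. Under every $\mathcal D$, the expected number of traces used by $\hat a$, averaged over the calibration data, must be at most $B$. Let $\mathcal R(n,B)$ be the minimax expected excess risk relative to the best voting recipe with mean budget at most $B$.

**Theorem 5 (Average budgets).** *For $n\ge n_0$ and $B\ge3$,*

$$\mathcal R(n,B)\asymp\min\Big\{1,\frac B{(\log n)^{1+2/s}}\Big\}.$$

The rate is logarithmic because a good recipe can spend many traces on a few problems. The need for many labels also persists when the aggregation rule is fixed.

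**Proposition 6 (Two-stage plurality).** *Consider the recipes that draw $b$ traces, then either stop or continue to $4b$, and return the plurality answer. If $b\ge b_0$ and $n\le e^{cb^\gamma}$, every procedure has expected excess risk at least $1/20$ relative to this class under some $\mathcal D$, whatever the number of calibration traces.*

## 5 Related work

**Certifying test-time scaling.** The question comes from Li and Long [5]. Their certificate covers arbitrary pipelines at a prior-dependent price, and their lower bounds use independent losses. Fitas [6] and Sarkar and Baichoo [7] determine the cost of auditing best-of-$k$ curves, which are indexed by a single budget. The latter paper also averages over subsets of traces. For stopping policies on a fixed set of cells, [8] obtains rates governed by the number of cells. Counting tallies as cells gives the term $\Lambda_1$. The other two terms come from the mixture structure.

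**Binomial mixtures.** With two answers, the effective degree $\sqrt{b\log n}$ appears in the estimation of populations of coins [9] and of majority-vote accuracy [10]. Lin et al. [10], building on work of Zhang and Amini, use Jackson polynomials and discuss the singular values of binomial sampling. Our lower bound uses multivariate versions of these tools, in growing dimension and modulo permutations of the answers. The spectrum of the Dirichlet–multinomial pair is classical [11].

**Profiles.** For $s=1$, an unlabeled tally is a *profile*. Acharya et al. [12, 13] showed that the redundancy of profiles has order $b^{1/3}$ up to logarithms. Han and Shiragur [14] found the same exponent for profile maximum likelihood. The exponent $1/3$, the quadratically spaced cells of Appendix C and the code of Lemma E.1 originate in this literature. Redundancy describes a single scale, which corresponds to $q=1$ in Proposition 2. The full law needs the decomposition at every $q$ and the polynomial lower bound.

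**Standard tools.** We use barycentric spanners [15], minimum-distance estimation [16], and truncation of $\ell^q$-summable expansions [17]. The bound on (3) is a soft-covering argument in the sense of [18].

## 6 Discussion

For voting recipes, the statistical price of selection is set by the effective dimension of the tally laws. Three consequences follow.

1. *Extra traces can replace labels.* Drawing $2b$ traces and averaging over $b$-subsets keeps the penalty at $e^{O(b^\gamma)}$ for all $n$. With $b$ traces, no estimator achieves this.
2. *Finer verifiers cost labels.* Each added grade raises all three exponents.
3. *Large budgets need restrictions.* Beyond a budget of order $(\log n)^{1+2/s}$, a guarantee must rely on a smaller class of recipes, on a prior as in [5], or on a favorable task distribution.

The constants in the exponent remain open, as does the case $N<b$.

---

# Appendix

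## A Map of results and notation

Appendix B collects three tools. Appendix C proves Proposition 2, and Appendix D derives Theorem 1 from it. Appendix E proves Theorem 3 independently of these, and then Corollary 4. Appendix F proves the results of Section 4.

We write $\mathrm{TV}$ for half the $\ell^1$ distance. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell^1$ norm. Note that $b^*\ge b$, that $\Lambda_1,\Lambda_3\ge b^\gamma$, and that $\Lambda_2=(b\log n)^{\gamma/(1+\gamma)}$.

## B Auxiliary results

**Lemma B.1 (Rules for atomic size).**

1. $\mathcal N_q$ is subadditive under unions and sums of families, and is unchanged by taking convex hulls.
2. It is submultiplicative under any bilinear product satisfying $\|fg\|_1\le\|f\|_1\|g\|_1$. A linear map of norm $u$ multiplies it by at most $u^q$.
3. A finite family of rank $D$ whose members have norm at most $u$ has $\mathcal N_q\le Du^q$.
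4. $\sum_t\sup_{f\in\mathcal F}|f(t)|\le\mathcal N_1(\mathcal F)$.

*Proof.* For 1 and 2, concatenate, multiply or map the lists of atoms. For 3, choose $D$ members with the largest absolute determinant in their span. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. Part 4 is the triangle inequality. ∎

**Lemma B.2 (Minimum-distance selection [16, Ch. 6]).** *Let $V_1,\dots,V_m,W,\overline W$ be laws on a finite set, and let $\mathcal S$ consist of the sets $\{t:V_i(t)>V_j(t)\}$. If $\hat\imath$ minimizes $\max_{S\in\mathcal S}|V_i(S)-\overline W(S)|$, then*

$$\mathrm{TV}(V_{\hat\imath},W)\le3\min_i\mathrm{TV}(V_i,W)+2\max_{S\in\mathcal S}|\overline W(S)-W(S)|.$$

Let $\mu$ be the uniform law on the probability simplex with $D$ coordinates. If $p\sim\mu$ and $X\sim\mathrm{Multinomial}(N,p)$, then $X$ has the uniform law $u_N$ on $\mathcal X_N=\{x\in\mathbb N_0^D:|x|_1=N\}$. Define $T_Nf(x)=\mathbb E[f(p)\mid X=x]$. Mixing multinomials against the signed measure $f\mu$ gives $(T_Nf)u_N$.

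**Lemma B.3 (Lifting polynomials).** *Let $D\le d\le b/2$ and $N\ge b$. Every polynomial $g$ of degree at most $d$ on $\mathcal X_b$ equals $T_bf$ for a unique polynomial function $f$ of degree at most $d$ on the simplex. Moreover,*

$$\|f\|_{L^2(\mu)}\le e^{2d^2/b}\|g\|_{L^2(u_b)},\qquad\|T_Nf\|_{L^2(u_N)}\le e^{2d^2/b^*}\|g\|_{L^2(u_b)}.$$

*Proof.* Take a monomial of degree $k\le d$. Up to terms of lower degree, the Dirichlet and multinomial moment formulas give

$$T_Np^\alpha=\frac{x^\alpha}{\prod_{j<k}(N+D+j)},\qquad T_N^*x^\alpha=p^\alpha\prod_{j<k}(N-j).$$

The first identity gives the existence of $f$, by induction on the degree. The operator $T_N^*T_N$ is self-adjoint and does not raise degree. On the degree-$k$ polynomials orthogonal to all lower degrees, it therefore acts as the scalar

$$\lambda_k(N)=\prod_{j<k}\frac{N-j}{N+D+j}>0.$$

These eigenspaces do not depend on $N$. Positivity gives uniqueness. Finally,

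$$\frac1{\lambda_k(b)}=\prod_{j<k}\Big(1+\frac{D+2j}{b-j}\Big),\qquad
\frac{\lambda_k(N)}{\lambda_k(b)}=\prod_{j<k}\Big(1+\frac{(N-b)(D+2j)}{(b-j)(N+D+j)}\Big).$$

Since $\sum_{j<d}(D+2j)\le2d^2$ and $b-j\ge b/2$, these products are at most $e^{4d^2/b}$ and $e^{4d^2/b^*}$. ∎

## C Tally laws are compressible (Proposition 2)

Put $r=b/N\in[\frac12,1)$, $\sigma^2=1-r$ and $R=q^{-s}$. Since $N/\sigma^2\le2b^*$, it suffices to prove the bound $C(N/(q\sigma^2))^\gamma$.

*Step 1: Independent thinning.* Keep each of the $N$ traces independently with probability $r$. The subset law is the thinned tally law conditioned on keeping exactly $b$ traces. That event has a fixed probability, at least $1/(N+1)$, so conditioning is a linear map of norm at most $N+1$. The correct answer has at most $(N+1)^s$ possible count vectors. By Lemma B.1, at the price of a factor $(N+1)^{s+1}$, we need only treat the thinned multiset of the other answers.

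For signed measures on multisets, let $fg$ be the image of $f\otimes g$ under union. This product is commutative and bilinear, and $\|fg\|_1\le\|f\|_1\|g\|_1$. An answer with count vector $z$ contributes the law $B_z=\bigotimes_{g\le s}\mathrm{Bin}(z_g,r)$, where we read the zero vector as the empty multiset. We must bound the atomic size of the family of products $\prod_iB_{z_i}$ with $z_i\ne0$ and $\sum_i|z_i|_1\le N$.

*Step 2: One answer.* Put $a^2=\sigma^2/q$. For $j\in\mathbb N_0^s$, let cell $j$ contain the integer vectors $z$ with $a^2j_g^2\le z_g<a^2(j_g+1)^2$ for all $g$. We claim that each cell has finitely many nonzero signed measures $h_k$, indexed by $k\in\mathbb N_0^s$, such that for all $z$ in the cell

$$B_z=\sum_kc_k(z)h_k,\qquad|c_k(z)|\le1,\qquad\|h_k\|_1\le e^{C_0/q-|k|_1}.\tag{5}$$

Here $C_0\ge1$ depends only on $s$.

By taking tensor products, it suffices to treat one coordinate. Let $z_0$ be the least integer in the cell, $H=a^2(2j+1)$ the cell's width, and $\nabla=\delta_1-\delta_0$. For $0\le i\le H$,

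$$\mathrm{Bin}(z_0+i,r)=\sum_k\binom ikr^k\,\nabla^{*k}*\mathrm{Bin}(z_0,r).$$

Take $h_k=(H^k/k!)\,\nabla^{*k}*\mathrm{Bin}(z_0,r)$ for $k\le H$. The coefficients then lie in $[0,1]$.

If $j=0$, then $H\le1/q$, so $e^k\|h_k\|_1\le(2e/q)^k/k!\le e^{2e/q}$.

Now let $j\ge1$ and $k\ge1$. By unimodality, $\|\nabla*\mathrm{Bin}(z,r)\|_1$ is twice the largest binomial probability, so it is at most $C/\sqrt{\sigma^2(z+1)}$. Split $z_0$ into $k$ nearly equal parts and apply one $\nabla$ to each. This gives

$$\|\nabla^{*k}*\mathrm{Bin}(z_0,r)\|_1\le\big(C\sqrt{k/(\sigma^2z_0)}\big)^k.$$

Using $H\le3a^2j$, $z_0\ge a^2j^2$ and $k!\ge(k/e)^k$, we get $e^k\|h_k\|_1\le(C/(qk))^{k/2}\le e^{C/q}$. This proves (5).

*Step 3: Many answers in one cell.* Let $\mathcal F_{j,m}$ be the family of products of $m$ laws $B_z$ from cell $j$. We claim that

$$\log\mathcal N_q(\mathcal F_{j,m})\le CR\min\{x^{s/(s+1)},x^{1/5}\},\qquad x=m/R.\tag{6}$$

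For $m=0$ the left side is zero. For $m\ge1$, set $K=\lceil2C_0/q+2\log(3^sm)\rceil$ and call $k$ *high* if $|k|_1\ge K$. For high $k$, (5) gives

$$\|h_k\|_1\le\frac{e^{-|k|_1/2}}{3^sm}.$$

These norms sum to at most $1/m$. The low part of $B_z$, meaning the sum of its remaining terms, therefore has norm at most $1+1/m$.

Expand the product of the $m$ factors, keeping each low part intact. Group the terms by the multiset $\nu$ of high indices that they use. Write $\#\nu\le m$ for its size and $|\nu|=\sum_{k\in\nu}|k|_1$.

The group $\nu$ has at most $m^{\#\nu}$ terms, so its sum has norm at most $e\cdot e^{-|\nu|/2}$. That sum is $\prod_{k\in\nu}h_k$ times a polynomial of degree at most $m$ in the low $h_k$, of which there are at most $K^s$. As the $z_i$ vary, it stays in a space of dimension at most $\binom{m+K^s}m$. Lemma B.1 gives

$$\mathcal N_q(\mathcal F_{j,m})\le e\binom{m+K^s}m\sum_{\#\nu\le m}e^{-q|\nu|/2}.\tag{7}$$

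We bound the factors in turn. Since $\log m\le s/q+\log_+x$, we have $K^s\le CR(1+\log_+x)^s$. For every $\theta\in(0,1)$,

$$\log\binom{m+K^s}m\le m\log\Big(1+\frac{K^s}m\Big)+K^s\log\Big(1+\frac m{K^s}\Big)\le C_\theta\,m^\theta(K^s)^{1-\theta}.$$

Take $\theta=s/(s+1)$ when $x\le1$ and $\theta=1/10$ when $x>1$. This bounds the binomial factor as (6) requires.

For the sum, let $v=\min\{1,x\}$. High indices satisfy $e^{-q|k|_1/2}\le1/e$, so

$$\sum_{\#\nu\le m}e^{-q|\nu|/2}\le v^{-m}\prod_{k\text{ high}}\big(1-ve^{-q|k|_1/2}\big)^{-1}\le v^{-m}e^{CRv}.$$

Its logarithm is at most $CR\min\{x^{s/(s+1)},1\}$. The factor $e$ in (7) is absorbed because $Rx^\theta\ge1$ for $\theta\in[0,1]$. This proves (6).

*Step 4: The cells $j\ne0$.* For $\lambda>0$, subtract $\lambda m/2$ from the right side of (6) and maximize over $m$. Summing the remaining geometric series gives

$$\log\sum_{m\ge0}e^{-\lambda m}\mathcal N_q(\mathcal F_{j,m})\le CR\min\{\lambda^{-s},\lambda^{-1/4}\}.$$

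The numbers $m_j$ of answers in the cells satisfy $\sum_jm_j|j|^2\le N/a^2$. Sum over all such choices and use Lemma B.1. For any $\beta>0$, the cells $j\neq0$ together have logarithmic atomic size at most

$$\frac{\beta N}{a^2}+CR\sum_{j\ne0}\min\big\{(\beta|j|^2)^{-s},(\beta|j|^2)^{-1/4}\big\}\le\frac{\beta Nq}{\sigma^2}+Cq^{-s}\beta^{-s/2}.$$

The inequality follows by splitting the sum at $|j|=\beta^{-1/2}$. Balancing the two terms gives $C(N/(q\sigma^2))^\gamma$.

*Step 5: The cell $j=0$.* Here we count the possible multisets and use each product as its own atom. All coordinates are below $1/q$, and $-\log(1-e^{-v})\le Cv^{-s/2}$ for $v>0$. For any $\beta>0$, the logarithm of the count is therefore at most

$$\beta N-\sum_{z\in[0,1/q)^s\setminus\{0\}}\log\big(1-e^{-\beta|z|_1}\big)\le\beta N+C(\beta q)^{-s/2},$$

where $z$ runs over integer vectors. Balancing gives $C(N/q)^\gamma$. Adding the bounds of Steps 1, 4 and 5 completes the proof. ∎

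## D Anytime-valid certificates (Theorem 1)

By (1), it suffices to bound $\mathrm{TV}(\widetilde W_n,W)$. Fix $n\ge2$ and a failure level $\alpha$.

*Step 1: The observable radius.* The $W_i$ are i.i.d. with mean $W$. Symmetrization and Jensen's inequality give $\mathbb E\,\mathrm{TV}(\widehat W_n,W)\le\mathbb E\,r_n$. Replacing one row changes each of $\mathrm{TV}(\widehat W_n,W)$ and $r_n$ by at most $1/n$. By McDiarmid's inequality, with probability at least $1-\alpha$,

$$\mathrm{TV}(\widehat W_n,W)\le r_n+\sqrt{2\log(1/\alpha)/n}.$$

*Step 2: The terms $\Lambda_1$ and $\Lambda_3$.* Let $S=\sum_t\max_VV(t)$, where $V$ ranges over subset laws. Cauchy–Schwarz gives $r_n\le\sqrt{S/n}$.

First, $S$ is at most the number of tallies. With $\beta=b^{-1/(s+1)}$, that number is at most

$$(b+1)^se^{\beta b}\prod_{z\in\mathbb N_0^s\setminus\{0\}}\big(1-e^{-\beta|z|_1}\big)^{-1}\le(b+1)^se^{\beta b+C\beta^{-s}}\le e^{C\Lambda_1}.$$

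Second, if $b<N\le2b$, Proposition 2 with $q=1$ gives $S\le e^{C\Lambda_3}$. If $N>2b$, every subset law is a mixture of subset laws for $2b$ traces. Hence $S\le e^{Cb^\gamma}\le e^{C\Lambda_3}$.

*Step 3: The term $\Lambda_2$.* If $\log n\le b^\gamma$, then $\Lambda_2\ge\log n$ and the bound is trivial. Otherwise set

$$q=\tfrac12\big(b^\gamma/\log n\big)^{1/(1+\gamma)}\le\tfrac12.$$

Both $(b/q)^\gamma$ and $q\log n$ are then at most $2\Lambda_2$.

Every possible $W$ is a mixture of subset laws for $2b$ traces. By Proposition 2, all of them are combinations, with coefficients in $[-1,1]$, of fixed atoms satisfying $\sum_i\|h_i\|_1^q\le X:=e^{C\Lambda_2}$.

Keep the atoms of norm above $u=(Xn)^{-2}$. Their number $D$ is at most $Xu^{-q}\le X^2n^{2q}$. The discarded norms sum to at most $Xu^{1-q}\le1/n$. So every possible $W$ is within $\ell^1$ distance $1/n$ of the ball of radius 2 in a fixed space of dimension at most $D$.

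A volume bound now gives a net for the possible laws with TV radius $2/n$ and at most $(5n)^D$ members. Apply Lemma B.2 to this net, taking $\overline W$ to be the empirical law of the tallies of the first $b$ traces in each row. By Hoeffding's inequality, with probability at least $1-\alpha$ the error is at most

$$\frac6n+\sqrt{\frac{4D\log(5n)+2\log(2/\alpha)}n}\le\frac{e^{C\Lambda_2}+\sqrt{2\log(1/\alpha)}}{\sqrt n}.$$

*Step 4: All calibration sizes.* For each $n$, use the estimator belonging to the smallest $\Lambda_i$. Take $\alpha=\delta/(n(n+1))$ and sum over $n$. ∎

## E The penalty cannot be reduced (Theorem 3)

### E.1 Few labels: signatures

**Lemma E.1.** *Fix $\zeta\in(0,1)$ and an integer $m$. For all large $b$ there are $K\ge e^{c_\zeta b^\gamma}$ measures on answer–grade pairs, called signatures, with the following properties. Each has mass at most $1/2$ and gives every answer mass $o(1)$, uniformly as $b\to\infty$. If a signature is completed to a trace law by adding at most $m$ new answers, a fixed rule identifies it from the coincidences and grades of $b$ traces with probability at least $1-\zeta$.*

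*Proof.* Put $A=80s/\zeta$ and $J=\lfloor(b/(2sA))^{1/(s+2)}\rfloor$. The Gilbert–Varshamov bound gives at least $e^{J^s/8}$ subsets of $\{1,\dots,J\}^s$ with pairwise symmetric differences of size at least $J^s/4$. For each site $j$ of a subset, create an answer whose grade-$g$ mass is $Aj_g^2/b$. Each answer has mass at most $1/(2J^s)$.

Round each observed count vector $X$ to the integer vector nearest to $\sqrt{X/A}$. A binomial variable with mean $\lambda$ satisfies $\mathbb E(\sqrt X-\sqrt\lambda)^2\le1$. Hence an answer misses its own site with probability at most $4s/A$. By Markov's inequality, with probability at least $1-\zeta$ fewer than $J^s/20$ answers miss. The set of sites hit then differs from the true subset in at most $J^s/10+m<J^s/8$ places, so the nearest subset is the true one. ∎

**The hard population.** Take $m=40$ and $\zeta=1/40$. Complete each signature with 40 *anchor* answers, which share the remaining mass in proportions $1:2:\dots:40$. Give each signature an independent, uniformly random anchor as its correct answer. Let $\mathcal D$ be uniform over the resulting $K$ problems.

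With probability tending to one, the anchors are the 40 most frequent answers, in the right order. So for each labeling and large $b$, some recipe in $\mathcal A_b$ has risk at most $1/20$. It decodes the signature and returns the correct anchor.

If $n\le K/4$, a fresh problem has an unseen signature with probability at least $3/4$. Its label is then independent of everything observed. Averaged over labelings, any procedure has risk at least $\frac34\cdot\frac{39}{40}>0.7$.

Some labeling thus gives expected excess risk at least $0.65$. The excess risk is then at least $1/2$ with probability at least $0.3$. The law of $p$ does not depend on the labeling. This proves Theorem 3 when $\log n\le c_0b^\gamma$, for a suitable $c_0$.

### E.2 Many labels: polynomial bumps

**Proposition E.2.** *There is $c_1>0$ such that, for every integer $M$ with $2\le M\le c_1\min\{\Lambda,\log n\}$, Theorem 3 holds with $e^M/\sqrt n$ on the right side of (4).*

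This finishes the proof of Theorem 3. Indeed, $\log n>c_0b^\gamma$ implies $cb^\gamma\le\Lambda\le C\log n$. For $b\ge b_0$ we may then take $M=\lfloor c\Lambda\rfloor$ with $c$ small.

*Proof.* Use $M$ named answers, and put

$$D=sM,\qquad k=\lceil AM^{1/s}\rceil,\qquad d=Dk.$$

Here $A>4000$ is an absolute constant, fixed in Step 6. Given $A$, we have $d\le CM^{1+1/s}$. For small $c_1$, the bounds $M\le c_1\Lambda_i$ with $i=1,2,3$ give, respectively,

$$d\le b/2,\qquad 2d^2/b\le\tfrac14\log n,\qquad 4d^2/b^*\le D.\tag{8}$$

*Step 1: Centers.* Map $x\in\mathcal X_b$ to the unit vector $e(x)=\sqrt{x/b}\in\mathbb R^D$. Let $\Gamma$ be the group generated by sign changes of coordinates and permutations of the $M$ answers. Define the pseudometric

$$\rho(x,z)=\min_{\pi\in\Gamma}|e(x)-\pi e(z)|.$$

Write $\pi z$ for $z$ with its answers permuted by $\pi$. Cauchy–Schwarz gives

$$|x-\pi z|_1\le2b\,|e(x)-\pi e(z)|.\tag{9}$$

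Call $x$ *good* if one answer has at least $0.6b$ votes and another has at least $0.3b$. After reserving these votes, at least $b/20$ can be placed freely. So the good points have $u_b$-mass at least $20^{-D}$.

Take a maximal set $Z_0$ of good points with pairwise distances above $1/k$. Order each so that answers 1 and 2 are its leader and runner-up. The cells $C_z=\{x:\rho(x,z)\le1/k\}$ cover the good points.

By a volume bound, a $\rho$-ball of radius $R/k$ with $R\ge1$ contains at most $(3R)^D$ points of $Z_0$. Greedy coloring therefore gives $Z\subset Z_0$ with pairwise distances above $401/k$ and

$$\sum_{z\in Z}w_z\ge(20\cdot1203)^{-D},\qquad w_z:=u_b(C_z).\tag{10}$$

*Step 2: Two counting bounds.* A point of $\mathcal X_b$ is determined by $D-1$ of its coordinates, and $D\le b/(2k)$. So at most $(5b/k)^{D-1}/(D-1)!$ points lie within $\ell^1$ distance $2b/k$ of a given one. Also $|\mathcal X_b|\ge b^{D-1}/(D-1)!$. By (9) and $M!\le M^{(D-1)/s}$,

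$$w_z\le M!\,(5/k)^{D-1}\le(5/A)^{D/2}.\tag{11}$$

Next, round down the coordinates of $k\sqrt D\,e(z)$. This gives a multiset of $M$ vectors in $\mathbb N_0^s$ whose squared norms sum to at most $k^2D$. Distinct centers give distinct multisets. Hence

$$|Z|\le2^Me^D\prod_{j\in\mathbb N_0^s}\big(1-\tfrac12e^{-|j|^2/k^2}\big)^{-1}\le2^Me^{D+(1+k)^s}\le e^{CD},\tag{12}$$

where $C$ depends on $A$ and $s$.

*Step 3: Bumps.* For unit vectors $v,v'$ at angle $\theta$, define the Jackson kernel

$$\Psi(v,v')=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^{4D}.$$

It is a polynomial of degree at most $2d$ in $\langle v,v'\rangle$. It satisfies

$$0\le\Psi\le\min\Big\{1,\Big(\frac2{k|v-v'|}\Big)^{4D}\Big\},\qquad\Psi\ge9^{-D}\ \text{ if }|v-v'|\le2/k.$$

Let $\nu_z$ be the number of $\pi\in\Gamma$ with $|\pi e(z)-e(z)|\le1/k$. Let $\pi(i)$ be the position to which $\pi$ moves answer $i$. For $y\in\{1,\dots,M\}$, set

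$$g_z(x,y)=\frac1{\nu_z}\sum_{\pi\in\Gamma}\Psi\big(e(x),\pi e(z)\big)\big(\mathbf 1\{\pi(1)=y\}-\mathbf 1\{\pi(2)=y\}\big).$$

The sum over signs makes this even in each coordinate of $e(x)$. So $g_z(\cdot,y)$ is a polynomial of degree at most $d$ in $x$.

We now bound the overlap of the bumps. A Euclidean ball of radius $1/(2k)$ contains $\pi e(z)$ for at most $\nu_z$ elements $\pi$. A ball of radius $R/k$, with $R\ge1$, is covered by $(5R)^D$ such balls. Give each pair $(z,\pi)$ the weight $1/\nu_z$. By Step 1, the pairs with $\pi e(z)$ within $R/k$ of $e(x)$ have total weight at most $(15R^2)^D$. Summing over dyadic shells gives

$$\sum_{(z,\pi):\,|e(x)-\pi e(z)|>R/k}\frac{\Psi(e(x),\pi e(z))}{\nu_z}\le\sum_{i\ge0}\Big(\frac{960}{4^iR^2}\Big)^D\le2\Big(\frac{960}{R^2}\Big)^D.\tag{13}$$

With $R=1$ this shows that $\sum_z|g_z(x,y)|\le15^D+2\cdot960^D$.

Now let $x\in C_z$ and take $R=400$. The terms in (13) total at most $9^{-D}/4$, and they include every term from the other centers. For the remaining terms, (9) gives $|x-\pi z|_1<0.2b$. So $\pi(1)$ and $\pi(2)$ are the leader and runner-up of $x$. At least $\nu_z$ of these terms are at distance at most $2/k$.

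Consequently, for any coefficients $\xi_{z'}\in[-1,1]$ and any $x\in C_z$,

$$\sum_{z'}\xi_{z'}g_{z'}(x,y)=\xi_z\,h(x)\big(\mathbf 1\{y\text{ leads}\}-\mathbf 1\{y\text{ is runner-up}\}\big)+\mathrm{err},\tag{14}$$

where $h(x)\ge9^{-D}$ and $|\mathrm{err}|\le9^{-D}/4$.

*Step 4: Lifting to problems.* Take all norms with $y$ uniform, and let $v_z=\|g_z\|_2^2$. By (10) and Step 3, there is an absolute constant $K$, independent of $A$, such that $\sum_zw_z\ge K^{-D}$ and $\sum_zv_z\le K^D$. Remove from $Z$ the centers with $v_z>2K^{2D}w_z$. By (11), the remaining centers satisfy

$$\sum_zw_z\ge\tfrac12K^{-D},\qquad v_z\le v:=2K^{2D}(5/A)^{D/2}.$$

Let $f_z(\cdot,y)$ be the lift of $g_z(\cdot,y)$ from Lemma B.3. By linearity, $\sum_yf_z(p,y)=0$. Put $F_z(p)=\max_y|f_z(p,y)|$ and $\eta=(16ne^Dv)^{-1/2}$. By (8) and (12),

$$\eta\sum_z\|F_z\|_{L^1(\mu)}\le\eta\sqrt M\,e^{2d^2/b}\sqrt{|Z|K^D}\le e^{CD}n^{-1/4}\le\tfrac12.$$

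The last inequality holds for small $c_1$, because $2\le M\le c_1\log n$.

For $\xi\in\{-1,1\}^Z$, let $\mathcal D_\xi$ have the density

$$\varphi_\xi(p,y)=1-\eta\sum_z\|F_z\|_{L^1(\mu)}+\eta\sum_z\big(F_z(p)+\xi_zf_z(p,y)\big)$$

with respect to $\mu$ times the uniform law of $y$. This density integrates to one and is at least $1/2$. The marginal law of $p$ does not depend on $\xi$.

*Step 5: Each sign is hard to learn.* The named counts and the label form a sufficient statistic for a row. Their density is $T_N\varphi_\xi\ge1/2$. Flipping $\xi_z$ changes it by $\pm2\eta T_Nf_z$. By Lemma B.3 and (8), the two row laws have $\chi^2$ divergence at most $8\eta^2e^Dv=1/(2n)$.

The laws of $n$ rows therefore have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

*Step 6: Each sign matters.* At deployment, the counts $x\in\mathcal X_b$ and the label $y$ have joint probability

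$$\frac{u_b(x)}M\Big(\psi(x)+\eta\sum_z\xi_zg_z(x,y)\Big),$$

where $\psi$ does not depend on $y$. By (14), the best answer on $C_z$ is the leader if $\xi_z=1$ and the runner-up if $\xi_z=-1$. Any other answer, and abstention, loses at least $u_b(x)\eta9^{-D}/(2M)$.

Any recipe can be modified to draw all $b$ traces and return the best answer on the cells, while keeping its output elsewhere. The result is a voting recipe, because the cells are invariant under renaming answers.

Let $t_z$ be the probability that $\hat a$ returns the leader when $x$ is uniform on $C_z$ and the traces are uniformly shuffled. This depends on $\hat a$ alone. Put $\epsilon_z=1-t_z$ if $\xi_z=1$, and $\epsilon_z=t_z$ otherwise. Comparing $\hat a$ with its modification gives

$$L(\hat a)-\min_aL(a)\ge\frac{\eta\,9^{-D}}{2M}\sum_zw_z\epsilon_z.$$

Draw $\xi$ uniformly. Step 5 gives $\mathbb E\epsilon_z\ge1/4$ for each $z$. The $w$-weighted average of the $\epsilon_z$ lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. The same then holds for some fixed $\xi$. On this event the excess risk is at least

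$$\frac{\eta\,(9K)^{-D}}{32M}\ge\frac{(A^{1/4}/K')^D}{\sqrt n},$$

where $K'$ is an absolute constant independent of $A$. Choose $A\ge(eK')^4$, and then choose $c_1$ as required above. ∎

### E.3 Inverting the rate (Corollary 4)

Let $\Lambda'$ be the right side of Corollary 4. Note that $\Lambda'\ge b^\gamma$. Integrating the fixed-$n$ bound of Theorem 1 shows that the minimizer of $\widetilde L_n$ has expected excess risk at most $e^{C\Lambda}/\sqrt n$.

Take $n=\lceil\varepsilon^{-2}e^{H\Lambda'}\rceil$ with $H\ge1$. If $\Lambda'$ equals $\Lambda_1$ or $\Lambda_3$, then $\Lambda\le\Lambda'$. Otherwise, $b\le(\Lambda')^{1/\gamma}$ gives $\Lambda_2\le C\sqrt H\Lambda'$. In both cases a large constant $H$ makes the excess risk at most $\varepsilon$.

Conversely, suppose $n$ labels give expected excess risk at most a sufficiently small $\varepsilon$. Theorem 3 forces $e^{c\Lambda}/\sqrt n\le C\varepsilon$. This gives $\log n\ge c\log(1/\varepsilon)$ and $\log n\ge c\Lambda$. The second inequality implies $\log n\ge cb^\gamma$. Hence $\Lambda\ge c\Lambda'$, and $\varepsilon^2n\ge e^{c\Lambda'}$ for $b\ge b_0$. ∎

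## F Allocation and stopping

### F.1 Average budgets (Theorem 5)

*Upper bound.* Put $b=\lfloor c(\log n)^{1/\gamma}\rfloor$, $N=2b$ and $u=n^{-1/8}$. For small $c$ and large $n$, Theorem 1 gives an event of probability at least $1-u$ on which all risks and normalized costs in $\mathcal A_b$ are estimated within $u$.

Choose $\hat a\in\mathcal A_b$ to minimize estimated risk, subject to an estimated mean of at most $B-2bu$ traces. On the good event its true mean is at most $B-bu$, and it is always at most $b$. So the expected budget is at most $B$.

Let $a$ be any recipe with mean budget at most $B$. Make it abstain whenever it would draw more than $b$ traces. By Markov's inequality this adds at most $B/b$ to its risk. Also make it abstain at the outset with probability $3bu/B$. The result is feasible on the good event. Therefore

$$\mathbb EL(\hat a)\le L(a)+B/b+bu+3u\le L(a)+CB/b.$$

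The excess risk is also trivially at most one.

*Lower bound.* Take $b=\lceil C(\log n)^{1/\gamma}\rceil$, so that the hard population of Appendix E.1 has $K\ge4n$. Give that population weight $\vartheta=\min\{1,(B-2)/b\}$. Put the remaining weight on a problem whose traces are always correct.

Consider the recipe that draws two traces and returns their answer if they agree. Otherwise it continues to $b$ traces and decodes. Its mean budget is at most $B$. On a hard problem, two traces agree with probability at most $2/41$, so its risk is at most $\vartheta/10$.

Averaged over labelings, every procedure has risk at least $0.7\vartheta$. The excess is at least $0.6\vartheta$, and $B-2\ge B/3$. ∎

### F.2 Two-stage plurality (Proposition 6)

Apply Lemma E.1 with $m=2$ and $\zeta=0.01$. If a signature leaves mass $w\in[\frac12,1]$, complete it with two anchors of masses $(w\pm\Delta)/2$, where $\Delta=\sqrt{w/(4b)}$.

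Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, uniformly over signatures, the heavier anchor wins the vote with probability $\Phi(1/2)+o(1)$ after $b$ traces and $\Phi(1)+o(1)$ after $4b$. The lighter anchor wins with the complementary probability, up to $o(1)$.

Label each signature by an independent, uniformly random anchor, and let $\mathcal D$ be uniform over the signatures. Consider the recipe that decodes the signature from the first $b$ traces and continues exactly when the heavier anchor is correct. Averaged over labelings, its accuracy is at least

$$\tfrac12\big(\Phi(1)+1-\Phi(\tfrac12)\big)-\zeta-o(1)>0.56.$$

If $n\le K/100$, every procedure has average accuracy at most $0.51$. ∎

## G Scope

The results assume conditionally i.i.d. traces and a fixed number of verifier grades, and they measure cost in traces. They do not cover recipes that read the text of the problem or that condition one trace on another. The lower bounds are worst-case statements over task distributions. The estimators are finite procedures, but we do not claim that they run in polynomial time.
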